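\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{hyp}{H}
\newtheorem{propo}{Proposition}

\begin{document}

\begin{frontmatter}
\title{ANOVA kernels and RKHS of conditionally centered functions for sensitivity analysis with dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given univariate kernels and an arbitrary joint distribution $\mu$ of the inputs, we average mixed differences between the input vector and a knockoff copy of it. This yields a bounded kernel whose best predictor splits directly into a functional ANOVA representation for $\mu$, with explicit sensitivity indices. For independent inputs we recover the kernel of Durrande, Ginsbourger, Roustant and Carraro. For every density whose positivity set is a product or is convex, with no upper or lower bound, an explicit choice of knockoff makes the RKHS dense in $L^1(\mu)$. The exponent $1$ is optimal among all bounded kernels with this splitting property. Density in $L^2(\mu)$ holds for several large classes, including log-concave laws and Gaussian, Student and Clayton copulas.
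\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a function $f$ of $d$ random inputs that can only be evaluated a few times, so that its sensitivity analysis has to be carried out on a kernel model. Durrande, Ginsbourger, Roustant and Carraro~\cite{DGRC} found a kernel for which the ANOVA terms and the sensitivity indices of the model can be read off without recursion. Their result requires independent inputs, and the purpose of this article is to remove that hypothesis. After recalling the setting, we build reproducing kernel Hilbert spaces (RKHS) of conditionally centered functions and assemble them into a kernel. We then study which functions this kernel can approximate, and deduce the consistency of the indices.

\subsection{Sensitivity analysis with dependent inputs}

Let $X$ be a random vector with law $\mu$ on $D=D_1\times\dots\times D_d$, where the $D_i\subset\R$ are Borel sets. For $I\subset[d]=\{1,\dots,d\}$, we write $\mu_I$ for the law of $X_I$, and we put $\nu_I=\bigotimes_{i\in I}\mu_i$ and $\nu=\nu_{[d]}$. Let $W_I=\sum_{i\in I}L^2(\mu_{I\setminus i})$ be the space of lower order functions. Its orthogonal complement in $L^2(\mu_I)$ is the space of conditionally centered functions,
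\[
V_I=\{h\in L^2(\mu_I):\ \E[h(X_I)\mid X_{I\setminus i}]=0\text{ for all }i\in I\},
\]
and $V_\emptyset$ consists of the constants. Following~\cite{Stone,Hooker,CGP}, an \emph{ANOVA representation} of $f$ is an identity
\[
f(x)=\sum_{I\subset[d]}f_I(x_I)\quad\mu\text{-a.e.},\qquad f_I\in V_I .
\]
The associated sensitivity indices~\cite{Li,CGP} are
\[
S_I(f)=\frac{\mathrm{cov}(f_I(X_I),f(X))}{\mathrm{var}(f(X))},\qquad I\neq\emptyset.
\]
They sum to one. When $\mu=\nu$, these are the Hoeffding decomposition and the Sobol indices. In general the $f_I$ solve a coupled system of integral equations.

\subsection{Best predictors and ANOVA kernels}

Let $\mathbf F$ be a vector of observations at points $x^1,\dots,x^n$. Let $K$ be a symmetric positive (semi)definite, or s.p.d., kernel with Gram matrix $\mathrm K$ at these points. The best predictor is
\[
m(x)=\sum_{j=1}^n\alpha_jK(x,x^j),\qquad \alpha=(\mathrm K+\lambda\,\mathrm{Id})^{-1}\mathbf F .
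\]
Here $\lambda>0$ for regularization, and $\lambda=0$ with $\mathrm K$ invertible for interpolation. If $K(x,y)=\sum_IK_I(x_I,y_I)$ with s.p.d.\ terms, then
\begin{equation}\label{eq:split}
m=\sum_Im_I,\qquad m_I(x_I)=\mathbf k_I(x_I)^t\alpha,\qquad \mathbf k_I(x_I)=\big(K_I(x_I,x_I^j)\big)_{j\le n}.
\end{equation}
We call such a kernel \emph{exact} for $\mu$ if $K_I(\cdot,y_I)\in V_I$ for all $I$ and $y$. Equivalently, Eq.~\ref{eq:split} is an ANOVA representation for every data set.

Our starting point is a family of univariate kernels subject to the following hypothesis, which is assumed throughout.

\begin{hyp}\label{H1}
Each $k^i$ is a bounded measurable s.p.d.\ kernel on $D_i$, whose RKHS is separable and dense in $L^2(\mu_i)$.
\end{hyp}

Gaussian and Mat\'ern kernels satisfy H\ref{H1} for every $\mu_i$~\cite{SFL}. By~\cite[Section~2.1]{DGRC}, the zero mean functions of this RKHS form an RKHS $\cH_0^i$ with kernel
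\[
k_0^i(x,y)=k^i(x,y)-\frac{\int k^i(x,s)\dd\mu_i(s)\int k^i(y,s)\dd\mu_i(s)}{\iint k^i(s,t)\dd\mu_i(s)\dd\mu_i(t)} .
\]
The space $\cH_0^i$ is dense in $V_{\{i\}}$, since the mean of an approximant can be removed by subtracting a small multiple of a fixed function of mean one. The main result of~\cite{DGRC} is that, \emph{if $\mu=\nu$}, the kernel
\begin{equation}\label{eq:old}
K^*_{ANOVA}(x,y)=\prod_{i=1}^d\big(1+k_0^i(x_i,y_i)\big)
\end{equation}
is exact and the $S_I(m)$ are ratios of explicit quadratic forms in $\alpha$.

\subsection{Exact kernels beyond independence}

Eq.~\ref{eq:old} underlies the orthogonal additive kernel of~\cite{Lu}. Chastaing and Le~Gratiet~\cite{CLG} use it with dependent inputs, but the resulting terms are orthogonal for $\nu$ and need not belong to $V_I$.

An exact kernel can be obtained as a series whenever explicit generators of the $V_I$ are known. Rahman~\cite{Rahman} uses multivariate Hermite polynomials for Gaussian inputs. The closest work is that of Ferrere et al., who divide tensor product functions by marginal densities. They treat categorical inputs in~\cite{FerrereCat}. In~\cite{Ferrere} they obtain Riesz bases of the $V_I$ when $\mu$ has a density on a bounded box that is bounded above and away from zero. This hypothesis excludes the Gaussian, Student and Clayton copulas, as well as constrained domains such as a simplex.

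The main results of this article are the following.
\begin{itemize}
\item One formula gives bounded exact kernels and their indices for every $\mu$, and contains Eq.~\ref{eq:old} (Propositions~\ref{p:exact} and~\ref{p:ind}).
\item For every density whose positivity set is a product or is convex, an explicit kernel of this form has an RKHS dense in $L^1(\mu)$, and the representation is the only one with bounded terms. Both statements hold in $L^2(\mu)$ for the laws of~\cite{CGP,Ferrere}, for log-concave laws, and for the three copulas above (Proposition~\ref{p:main}).
\item For some bounded positive density, no bounded exact kernel has an RKHS dense in $L^r(\mu)$ for any $r>1$ (Proposition~\ref{p:sharp}).
\end{itemize}

\section{RKHS of conditionally centered functions}

\subsection{Mixed differences along a knockoff}

Fix $I\neq\emptyset$. For $x,z\in D_I$, the points $(z_J,x_{I\setminus J})$, $J\subset I$, are the corners of a box. The mixed difference of $h$ over this box is
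\[
\Delta_Ih(x,z)=\sum_{J\subset I}(-1)^{|J|}h(z_J,x_{I\setminus J}).
\]
It vanishes when $h$ omits one of the variables.

A \emph{knockoff} of $X_I$ is a random vector $Z_I$ such that exchanging $X_i$ and $Z_i$, for any $i\in I$, preserves the law of $(X_I,Z_I)$. This notion was introduced by Cand\`es, Fan, Janson and Lv~\cite{CFJL} for variable selection. We choose one knockoff for each $I$, with no compatibility required between different sets. We denote by $P_I(x,\mathrm dz)$ its law given $X_I=x$, and we set
\begin{align}
T_Ih(x)&=\int\Delta_Ih(x,z)\,P_I(x,\mathrm dz),\notag\\
K_I(x,y)&=\iint\prod_{i\in I}\kappa^i(x_i,z_i,y_i,z_i')\,P_I(x,\mathrm dz)\,P_I(y,\mathrm dz'),\label{eq:KI}
\end{align}
where
\[
\kappa^i(x,z,y,z')=k_0^i(x,y)-k_0^i(z,y)-k_0^i(x,z')+k_0^i(z,z').
\]
Let $\cG_I=\bigotimes_{i\in I}\cH_0^i$.

\begin{propo}\label{p:T}
For any $\mu$ and any knockoff, $T_I$ is a bounded self-adjoint operator on $L^2(\mu_I)$ with range in $V_I$, and
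\begin{equation}\label{eq:form}
\langle T_Ih,g\rangle_{L^2(\mu_I)}=2^{-|I|}\,\E\big[\Delta_Ih(X_I,Z_I)\,\Delta_Ig(X_I,Z_I)\big].
\end{equation}
Moreover, $K_I$ is a bounded s.p.d.\ kernel whose RKHS is $\cH_I=T_I\cG_I\subset V_I$.
\end{propo}

\begin{proof}
Every corner $(Z_J,X_{I\setminus J})$ has law $\mu_I$. Hence $T_I$ is well defined on $L^2(\mu_I)$ and has norm at most $2^{|I|}$. Exchanging $X_J$ and $Z_J$ preserves the joint law and multiplies $\Delta_Ih$ by $(-1)^{|J|}$, so
\[
\E[g(X_I)\,\Delta_Ih(X_I,Z_I)]=(-1)^{|J|}\,\E[g(Z_J,X_{I\setminus J})\,\Delta_Ih(X_I,Z_I)].
\]
Averaging over $J\subset I$ gives Eq.~\ref{eq:form}. Its right hand side is symmetric and vanishes for $g\in W_I$, which proves the first statement.

The Bochner integral
\[
\Psi(x)=\int\bigotimes_{i\in I}\big(k_0^i(x_i,\cdot)-k_0^i(z_i,\cdot)\big)\,P_I(x,\mathrm dz)
\]
defines a bounded map from $D_I$ to $\cG_I$, and $K_I(x,y)=\langle\Psi(x),\Psi(y)\rangle_{\cG_I}$. So $K_I$ is bounded and s.p.d., and its RKHS consists of the functions $\langle u,\Psi(\cdot)\rangle_{\cG_I}$ with $u\in\cG_I$~\cite[Theorem~4.21]{SC}. By the reproducing property, this function is $T_Iu$.
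\end{proof}

For independent inputs and an independent copy $Z_I$, Eq.~\ref{eq:form} with $g=h$ is a formula of Liu and Owen~\cite{LO}.

\subsection{Remarks on the computation of $K_I$}

The trivial knockoff $Z_I=X_I$ gives $K_I=0$, so the choice matters. Here are three useful ones.

\paragraph{Example 1: any density}
Suppose $\mu\ll\nu$, as is the case when $\mu$ has a density with respect to any product measure. Let $c_I=\mathrm d\mu_I/\mathrm d\nu_I$ and
\[
a_I(x,z)=\frac{\min_{J\subset I}c_I(z_J,x_{I\setminus J})}{c_I(x)}\in[0,1],\qquad\text{with }0/0=0.
\]
Given $X_I=x$, draw $z$ from $\nu_I$. Set $Z_I=z$ with probability $a_I(x,z)$, and $Z_I=x$ otherwise. The law of $(X_I,Z_I)$ is the sum of a measure on the diagonal and of the measure with density $\min_Jc_I(z_J,x_{I\setminus J})$ with respect to $\nu_I\otimes\nu_I$. Both are invariant under exchanges, so $Z_I$ is a knockoff. This is a one-step variant of the Metropolis approach of~\cite{Bates}. Eq.~\ref{eq:KI} becomes
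\begin{equation}\label{eq:explicit}
K_I(x,y)=\iint a_I(x,z)\,a_I(y,z')\prod_{i\in I}\kappa^i(x_i,z_i,y_i,z_i')\dd\nu_I(z)\dd\nu_I(z').
\end{equation}
If $\mu=\nu$, then $a_I=1$ and $K_I=\prod_{i\in I}k_0^i$.

\paragraph{Example 2: univariate integrals}
Let $D$ be an open box, possibly unbounded, and let $\mu$ have a Lebesgue density $p$ that is bounded away from zero on compact subsets of $D$. Then $p\ge\varepsilon\prod_i\pi_i$ for some $\varepsilon>0$ and some positive univariate densities $\pi_i$. To see this, exhaust $D$ by increasing compact boxes $B^j=\prod_iB_i^j$. Choose $\pi_i$ proportional to a positive integrable function that is at most $\min(1,\inf_{B^j}p)$ on $B_i^j\setminus B_i^{j-1}$.

Put $\beta_I=\varepsilon\prod_{i\in I}\pi_i/p_I\le1$, where $p_I$ is the marginal density. Draw $Z_I$ from $\prod_{i\in I}\pi_i$ with probability $\beta_I(X_I)$, and set $Z_I=X_I$ otherwise. As above, this is a knockoff, and
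\[
K_I(x,y)=\beta_I(x)\beta_I(y)\prod_{i\in I}\bar k^i(x_i,y_i),
\]
where $\bar k^i(x,y)=\iint\kappa^i(x,z,y,z')\pi_i(z)\pi_i(z')\dd z\dd z'$. Once the marginal densities are known, only univariate kernels are integrated. The factor $1/p_I$ is the weighting of~\cite{Ferrere}, kept bounded here by the minorant.

If $X_1,\dots,X_d$ is a Markov chain with conditional densities $p_{j|i}$, each $p_I$ factorizes. Grouping the sets $I$ by their largest element gives $\sum_{I\neq\emptyset}K_I=\varepsilon^2\sum_jA_j$, with
\[
A_j=\pi_j(x_j)\pi_j(y_j)\bar k^j(x_j,y_j)\bigg(\frac1{p_j(x_j)p_j(y_j)}+\sum_{i<j}\frac{A_i}{p_{j|i}(x_j|x_i)\,p_{j|i}(y_j|y_i)}\bigg).
\]
All $2^d-1$ terms are thus summed in $O(d^2)$ operations.

\paragraph{Example 3: Gaussian inputs}
Let $X_I\sim\mathcal N(0,\Sigma)$ and $0<\sigma<2\lambda_{\min}(\Sigma)$. The Gaussian knockoff of~\cite{CFJL} is
\[
P_I(x,\cdot)=\mathcal N\big(x-\sigma\Sigma^{-1}x,\ 2\sigma\,\mathrm{Id}-\sigma^2\Sigma^{-1}\big).
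\]
With Gaussian kernels $k^i$, Eq.~\ref{eq:KI} is a finite sum of Gaussian integrals and needs no quadrature. For $I=\{1,2\}$ and $h=x_1x_2$ one finds
\[
T_Ih(x)=\sigma^2\big((\Sigma^{-1}x)_1(\Sigma^{-1}x)_2-(\Sigma^{-1})_{12}\big),
\]
a multivariate Hermite polynomial of the kind used in~\cite{Rahman}.

\section{A class of kernels for dependent inputs}

With $K_I$ given by Eq.~\ref{eq:KI} and $K_\emptyset=1$, we define
\[
K^\mu(x,y)=\sum_{I\subset[d]}K_I(x_I,y_I).
\]
Its RKHS is $\cH^\mu=\sum_I\cH_I$, where $\cH_\emptyset$ consists of the constants. The squared norm of $u\in\cH^\mu$ is the minimum of $\sum_I\|u_I\|^2_{\cH_I}$ over all decompositions $u=\sum_Iu_I$~\cite{Aronszajn}.

\subsection{ANOVA representation of the best predictor}

\begin{propo}\label{p:exact}
For every probability measure $\mu$ and every choice of knockoffs, $K^\mu$ is bounded and exact. Hence, in interpolation as in regularization, the bounded functions $m_I=\mathbf k_I^t\alpha$ form an ANOVA representation of $m$ for $\mu$. If $\mu=\nu$ and the knockoffs are those of Example~1, then $K^\mu=K^*_{ANOVA}$.
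\end{propo}

\begin{proof}
By Proposition~\ref{p:T}, $K_I$ is bounded and $K_I(\cdot,y_I)\in\cH_I\subset V_I$. For the last statement, sum $K_I=\prod_{i\in I}k_0^i$ over $I$.
\end{proof}

A new kernel is needed for every dependent law. Indeed, if Eq.~\ref{eq:old} is exact, then $\E\prod_{i\in I}k_0^i(X_i,y_i)=0$ for all $y$ and all $I\ne\emptyset$. By density, applied to one factor at a time, $\E\prod_{i\in I}u_i(X_i)=0$ for all bounded centered $u_i$. This means that $\mu=\nu$.

\subsection{Sensitivity indices}

\begin{propo}\label{p:ind}
For nonempty $I$ and $J$, let $\Gamma_{IJ}=\int\mathbf k_I\mathbf k_J^t\dd\mu$. If $\mathrm{var}(m(X))>0$, the indices of the above representation are
\[
S_I(m)=\frac{\alpha^t\big(\sum_{J\ne\emptyset}\Gamma_{IJ}\big)\alpha}{\alpha^t\big(\sum_{J,L\neq\emptyset}\Gamma_{JL}\big)\alpha},
\]
and $\Gamma_{IJ}=0$ when one of the two sets strictly contains the other.
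\end{propo}

\begin{proof}
The entries of $\mathbf k_I$ belong to $V_I$. They are therefore centered, which gives $\mathrm{cov}(m_I,m_J)=\alpha^t\Gamma_{IJ}\alpha$. They are also orthogonal to the entries of $\mathbf k_J$ for $J\subsetneq I$.
\end{proof}

For $\mu=\nu$ and the kernel of Eq.~\ref{eq:old}, only the $\Gamma_{II}$ remain. They are element-wise products of univariate matrices, and we recover~\cite[Proposition~3]{DGRC}.

\section{Density of the RKHS and uniqueness of the representation}

Exactness is useful only if $\cH^\mu$ is large and the terms are identifiable. We establish both properties under a hypothesis that concerns only the null sets of $\mu$.

\begin{hyp}\label{H2}
One of the following holds.
\begin{itemize}
\item[(A)] The measures $\mu$ and $\nu$ have the same null sets.
\item[(B)] The measure $\mu$ has a Lebesgue density $p$ that is positive on an open convex set $\Omega$ and zero elsewhere.
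\end{itemize}
\end{hyp}

Case (A) allows discrete inputs, and $\Omega$ may be unbounded in case (B). Both cases pass to the marginals. In case (A), we put $\Omega_I=D_I$ and say that $D_I$ is the only \emph{cell} of $\Omega_I$. In case (B), $\Omega_I$ is the projection of $\Omega$, and its cells are the open boxes with compact closure in $\Omega_I$. On a cell, $\mu_I$ and $\nu_I$ are equivalent, and in case (B) both are equivalent to Lebesgue measure.

\begin{hyp}\label{H3}
For each $I\neq\emptyset$, the set $\Omega_I$ is covered by cells $R$ such that the restriction of $\nu_I\otimes\nu_I$ to $R\times R$ is absolutely continuous with respect to the law of $(X_I,Z_I)$.
\end{hyp}

This puts no further restriction on $\mu$. Under H\ref{H2}, Example~1 always satisfies H\ref{H3}, because $\min_Jc_I(z_J,x_{I\setminus J})>0$ almost everywhere on $R\times R$. Examples~2 and~3 satisfy it as well.

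\subsection{Flat functions}

We call a function $h$ on $\Omega_I$ \emph{flat} if $\Omega_I$ is covered by cells $R$ such that $\Delta_Ih=0$ holds $\nu_I\otimes\nu_I$-a.e.\ on $R\times R$. A flat function is locally a sum of functions of fewer variables. However, these summands may be only locally defined or fail to be square integrable, so we cannot simply conclude that $h$ is orthogonal to $V_I$.

\begin{propo}\label{p:flat}
Under H\ref{H2}, for $I\ne\emptyset$, every bounded flat $h\in V_I$ is zero.
\end{propo}

\begin{proof}
In case (A), integrating $\Delta_Ih(x,z)=0$ in $z$ gives
\begin{equation}\label{eq:lower}
h(x)=-\sum_{\emptyset\ne J\subset I}(-1)^{|J|}\int h(z_J,x_{I\setminus J})\dd\nu_J(z_J)\quad\text{a.e.}
\end{equation}
The terms are bounded, so $h\in W_I\cap V_I=\{0\}$.

In case (B), we write $\Omega$ and $p$ for $\Omega_I$ and $p_I$, and translate so that $0\in\Omega$. Let $\partial_L=\prod_{i\in L}\partial_i$. On each covering cell, averaging $\Delta_Ih=0$ in $z$ for Lebesgue measure expresses $h$ as a sum of integrable functions that each omit a variable. Thus the distribution $\partial_Ih$ vanishes locally, and therefore on $\Omega$:
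\begin{equation}\label{eq:dist}
\int h\,\partial_I\varphi\dd x=0\qquad\text{for all }\varphi\in C_c^\infty(\Omega).
\end{equation}
Let $g=hp\in L^1(\R^I)$. Since $h\in V_I$, the integral of $g$ along almost every line parallel to an axis is zero. We prove that $\int hg\dd x=0$ in three steps.

\emph{Primitives.} Fix $t\in(1/2,1)$ and let $g_t(x)=g(x/t)$. This function vanishes outside the closed convex set $t\overline\Omega$, which is contained in $\Omega$. For $L\subset I$, put
\[
\psi_L(x)=\int_{\{u_i\le x_i,\ i\in L\}}g_t(u_L,x_{I\setminus L})\dd u_L,\qquad\psi_\emptyset=g_t .
\]
These functions are locally integrable, and $\psi_L=\partial_{I\setminus L}\psi_I$ as distributions. The line integrals of $g_t$ vanish, so reversing one inequality $u_i\le x_i$ only changes the sign of the integral. Hence, for almost every $x$ and for \emph{each} orthant $O\subset\R^L$ with vertex $x_L$,
\begin{equation}\label{eq:orth}
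|\psi_L(x)|\le\int_O|g_t(u_L,x_{I\setminus L})|\dd u_L .
\end{equation}
If $x\notin t\overline\Omega$, there is a vector $v$ with $v\cdot(u-x)<0$ for all $u\in t\overline\Omega$. An orthant on which $v_i(u_i-x_i)\ge0$ for all $i$ then misses $t\overline\Omega$. By Eq.~\ref{eq:orth}, $\psi_I$ is supported in $t\overline\Omega$, and so are its derivatives $\psi_L$.

\emph{Cut-off.} Let $\chi\in C_c^\infty(-2,2)$ be equal to $1$ on $[-1,1]$, and put $\chi_M(x)=\prod_{i\in I}\chi(x_i/M)$ for $M\ge1$. Then $\chi_M\psi_I$ has compact support in $\Omega$, and
\begin{equation}\label{eq:leib}
g_{t,M}:=\partial_I(\chi_M\psi_I)=\chi_Mg_t+\sum_{\emptyset\neq L\subset I}(\partial_L\chi_M)\,\psi_L
\end{equation}
is integrable. Apply Eq.~\ref{eq:dist} to mollifications of $\chi_M\psi_I$. The mollifications of $g_{t,M}$ converge in $L^1$ and $h$ is bounded, so
\begin{equation}\label{eq:zero}
\int h\,g_{t,M}\dd x=0 .
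\end{equation}

\emph{Limits.} For $L\neq\emptyset$, we have $|\partial_L\chi_M|\le CM^{-|L|}$. This function vanishes unless $x\in[-2M,2M]^I$ and $|x_i|\ge M$ for all $i\in L$. In Eq.~\ref{eq:orth}, take the orthant pointing away from the origin. Since $x_L$ ranges over a volume at most $(4M)^{|L|}$,
\[
\|(\partial_L\chi_M)\psi_L\|_{L^1}\le C\,4^{|L|}\int_{|u|\ge M}|g_t(u)|\dd u\longrightarrow0\qquad(M\to\infty).
\]
So $g_{t,M}\to g_t$ in $L^1$ as $M\to\infty$. Also $g_t\to g$ in $L^1$ as $t\to1$. Eq.~\ref{eq:zero} now gives $\int h^2p\dd x=0$.
\end{proof}

The boundedness of $h$ can be dropped for the following laws.

\begin{hyp}\label{H4}
One of the following holds.
\begin{itemize}
\item[(a)] $\mu\ll\nu$, and there is $\eta>0$ such that $\mu\ge\eta\,\mu_J\otimes\mu_{[d]\setminus J}$ for all $J$.
\item[(b)] $d\le2$ and (A) holds.
\item[(c)] $\mu$ has a density $p$ with $C^{-1}q\le p\le Cq$, where $q$ is a log-concave density.
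\item[(d)] The same bounds hold with $q=(1+|x|)^{-\gamma}\mathbf 1_\Omega$, where $\gamma>d$ and $\Omega$ is $\R^d$ or $(0,\infty)^d$.
\item[(e)] $\mu$ is obtained from a law satisfying (A), and also (c) or (d), by a one-to-one Borel transformation of each coordinate.
\end{itemize}
\end{hyp}

Each case implies H\ref{H2}. Cells are understood as in (B) for (c) and (d), and as in (A) otherwise. Condition (a) is that of~\cite{CGP} and contains the setting of~\cite{Ferrere}. Condition (e) covers nonsingular Gaussian and Student copulas with arbitrary continuous marginals. It also covers the Clayton copula with parameter $\theta>0$, for which $(U_i^{-\theta}-1)_i$ has a density proportional to $(1+\sum_ix_i)^{-d-1/\theta}$ on $(0,\infty)^d$.

\begin{propo}\label{p:flat2}
Under H\ref{H4}, for $I\neq\emptyset$, every flat $h\in V_I$ is zero.
\end{propo}

\begin{proof}
(a) Taking marginals and iterating gives $\mu_I\ge\eta^{|J|}\nu_J\otimes\mu_{I\setminus J}$ for $J\subset I$. By Jensen's inequality, the term indexed by $J$ in Eq.~\ref{eq:lower} lies in $L^2(\mu_{I\setminus J})$. So $h\in W_I$, and $h=0$.

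(b) For $|I|=1$, a flat function is constant. For $|I|=2$, fixing a suitable $z$ gives $h=u(x_1)+v(x_2)$ a.e., with $u$ and $v$ measurable. Let $u^M$ and $v^M$ be their truncations to $[-M,M]$. Truncation is odd and $1$-Lipschitz, so $|u^M+v^M|\le|h|$. By dominated convergence $h\in\overline{W_I}$, and $h=0$.

(c) and (d). We keep the notation of the previous proof. Both families are stable under taking marginals. For (c) this is Pr\'ekopa's theorem~\cite{Prekopa}. For (d) it follows by integration, with the new exponent $\gamma'=\gamma-d+|I|>|I|$. A translation changes $1+|x|$ by a bounded factor. We can therefore work on $\R^I$ with $0\in\Omega$, and with a weight $q$ of the same type that is positive and continuous on $\Omega$, zero outside, and scaled so that $q(0)=1$.

We need two estimates for $t\in(1/2,1)$. The first is
\begin{equation}\label{eq:w1}
q(x/t)\le Cq(x),
\end{equation}
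with $C$ independent of $t$. The second is that, for $x\in\Omega$ and $L\ne\emptyset$, some orthant $O$ with vertex $x_L$ satisfies
\begin{equation}\label{eq:w2}
\int_Oq\big((u_L,x_{I\setminus L})/t\big)\dd u_L\le C_t\,(1+|x|)^{|L|}\,q(x).
\end{equation}
In case (c), log-concavity gives $q(x/t)\le q(x)^{1/t}$. An integrable log-concave function satisfies $q(x)\le Ae^{-b|x|}$ for some $A,b>0$, and Eq.~\ref{eq:w1} follows. Let $v$ be a subgradient of $-\log q$ at $x$, and choose $O$ with $v_i(u_i-x_i)\ge0$ for $i\in L$. On $O$ we have $q(u_L,x_{I\setminus L})\le q(x)$. The integral in Eq.~\ref{eq:w2} is therefore at most
\[
q(x)\int\big(Ae^{-b|u_L|}\big)^{1/t-1}\dd u_L=C_t\,q(x).
\]
In case (d), Eq.~\ref{eq:w1} holds with $C=1$. On the orthant pointing away from the origin, $|(u_L,x_{I\setminus L})|^2\ge|x|^2+|u_L-x_L|^2$. The integral is then at most $C(1+|x|)^{|L|-\gamma'}$, which is Eq.~\ref{eq:w2}.

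Let $\mathcal E=L^2(\Omega,\mathrm dx/q)$. Then $g\in\mathcal E$, and $u\mapsto\int hu\dd x$ is continuous on $\mathcal E$. By Eq.~\ref{eq:w1}, the $g_t$ are bounded in $\mathcal E$. Let $N(x_{I\setminus L})$ be the integral in $x_L$ of $g_t(x)^2/q(x/t)$, with $0/0=0$, so that $\int N\le\|g\|_{\mathcal E}^2$. Eqs.~\ref{eq:orth} and~\ref{eq:w2} and the Cauchy--Schwarz inequality give
\[
\psi_L(x)^2/q(x)\le C_t(1+|x|)^{|L|}N(x_{I\setminus L}).
\]
Integrating over $[-2M,2M]^I$, we obtain
\[
\|(\partial_L\chi_M)\psi_L\|_{\mathcal E}^2\le C_t'\,M^{-2|L|}M^{|L|}M^{|L|}\|g\|_{\mathcal E}^2=C_t'\|g\|_{\mathcal E}^2 .
\]
By Eq.~\ref{eq:leib}, the $g_{t,M}$ are thus bounded in $\mathcal E$ for fixed $t$.

Now $h$ is locally square integrable in $\Omega$, and $g_{t,M}$ is square integrable with compact support in $\Omega$. So Eqs.~\ref{eq:dist} and~\ref{eq:zero} remain valid, with mollifications converging in $L^2$. A bounded sequence of $\mathcal E$ that converges in $L^1$ converges weakly in $\mathcal E$ to the same limit, as one sees by testing against bounded functions with compact support in $\Omega$. We may therefore let $M\to\infty$ and then $t\to1$ in Eq.~\ref{eq:zero}, and we get $h=0$.

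(e) The transformation preserves $V_I$ and flatness in the sense of (A). For the original law, this flatness implies flatness in the sense of (B), so the previous cases apply.
\end{proof}

\subsection{Approximation and identifiability}

\begin{propo}\label{p:main}
Assume H\ref{H2}, and let the knockoffs satisfy H\ref{H3}, for instance with $K_I$ given by Eq.~\ref{eq:explicit}.
\begin{itemize}
\item[(i)] For each $I$, the space $\sum_{J\subset I}\cH_J$ is dense in $L^1(\mu_I)$. In particular, $\cH^\mu$ is dense in $L^1(\mu)$.
\item[(ii)] Up to null sets, a function has at most one ANOVA representation with bounded terms. For $m$, it is the one of Proposition~\ref{p:exact}.
\item[(iii)] Under H\ref{H4}, (i) holds in $L^2$, (ii) holds without boundedness, and each $\cH_I$ is dense in $V_I$.
\end{itemize}
\end{propo}

\begin{proof}
Let $(r,s)=(1,\infty)$, or $(r,s)=(2,2)$ under H\ref{H4}. By Propositions~\ref{p:flat} and~\ref{p:flat2}, zero is the only flat element of $V_I\cap L^s(\mu_I)$ for $I\ne\emptyset$.

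\emph{Density.} We use induction on $|I|$, the case $I=\emptyset$ being trivial. By the Hahn--Banach theorem, it suffices to show that any $h\in L^s(\mu_I)$ annihilating $\sum_{J\subset I}\cH_J$ is zero. By induction, $h$ annihilates $L^r(\mu_J)$ for all $J\subsetneq I$, so $h\in V_I$.

For $u\in\cG_I$ we have $\langle T_Ih,u\rangle=\langle h,T_Iu\rangle=0$ in $L^2(\mu_I)$. Also $T_Ih$ is orthogonal to $W_I$. Hence $T_Ih$ is orthogonal to every product $\prod_{i\in I}u_i(x_i)$ with $u_i\in\R+\cH_0^i$. These spaces consist of bounded functions and are dense in $L^2(\mu_i)$, so we can replace the factors by indicator functions one at a time. It follows that $T_Ih=0$. Eq.~\ref{eq:form} with $g=h$ now gives $\Delta_Ih(X_I,Z_I)=0$ almost surely. By H\ref{H3}, $h$ is flat, so $h=0$.

When $r=2$, we project onto $V_I$. Since $\cH_J\subset W_I$ for $J\subsetneq I$, this shows that $\cH_I$ is dense in $V_I$.

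\emph{Uniqueness.} Suppose that $\sum_Jf_J=0$ $\mu$-a.e., with $f_J\in V_J\cap L^s(\mu_J)$ not all zero. Choose $I$ maximal for inclusion with $f_I\ne0$. Then $I\neq\emptyset$, and every other nonzero term omits a variable of $I$. On any cell $R$ of $\Omega_{[d]}$, the identity holds $\nu$-a.e. Taking its mixed difference in the variables of $I$ gives $\Delta_If_I=0$ a.e.\ on $R_I\times R_I$. The projections $R_I$ are cells that cover $\Omega_I$. So $f_I$ is flat and must vanish, a contradiction.
\end{proof}

Applying (iii) to bivariate marginals shows that, under (A) and H\ref{H3} alone, $\cH_I$ is dense in $V_I$ for all main effects and two-factor interactions, whatever $d$.

\subsection{Optimality of the exponent}

With three variables, some hypothesis such as H\ref{H4} is unavoidable, however the kernel is built. The example below is inspired by Simons' observation~\cite{Simons} that the expectation of a sum of three nonintegrable variables, unlike that of a sum of two, is not determined by their marginal laws.

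\begin{propo}\label{p:sharp}
There is a law $\mu$ on $[0,1]^3$ with a bounded positive density for which no bounded exact kernel has an RKHS dense in $L^r(\mu)$, for any $r>1$.
\end{propo}

\begin{proof}
We construct a nonzero $h\in V_{\{1,2,3\}}$ that has moments of all orders and is a sum of three integrable functions of two variables.

\emph{A discrete model.} Let $b_0=1$ and $b_{j+1}=-2b_j+(-1)^{j+1}(j+1)^2$. Since $\sum_{l\ge1}l^22^{-l}=6$, we have $|b_j|\le7\cdot2^j$. On $\{0,1,2,\dots\}^3$, put $h(j_1,j_2,j_3)=b_{j_1}+b_{j_2}+b_{j_3}$. Then
\[
h(0,0,0)=3,\qquad h(j+1,j,j)=(-1)^{j+1}(j+1)^2 .
\]
Let $\rho_0=\varepsilon\,2^{-j_1^2-j_2^2-j_3^2}$ and $e_j=\sum_{j_2,j_3}(h\rho_0)(j,j_2,j_3)$, where $\varepsilon>0$ is small enough that $\sum_j2^j|e_j|\le1/2$. For $j\ge-1$, set
\[
v_j=1+\sum_{l=0}^j(-2)^le_l\in[\tfrac12,\tfrac32],\qquad w_j=(-2)^{-j-1}v_j .
\]
Define $\rho$ by adding to $\rho_0$ the mass $1/3$ at the origin and, for each $j\ge0$, the mass $v_j2^{-j-1}(j+1)^{-2}$ at each of the three permutations of $(j+1,j,j)$. Multiplied by $h$, these masses become $w_{-1}$ and $w_j$. The sum of $h\rho$ over the triples with first index $j$ is therefore
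\[
e_j+2w_j+w_{j-1}=e_j+(-2)^{-j}(v_{j-1}-v_j)=0 .
\]
By symmetry, the same holds for the other two indices. Normalize $\rho$, and let $N=(N_1,N_2,N_3)$ have this law. Then $\E[h(N)\mid N_i]=0$. Moreover, $\E|b_{N_i}|<\infty$ because $\sum_j(j+1)^{-2}<\infty$. Finally, $h(N)$ has all moments, because $h$ grows polynomially on the added points and $\rho_0$ decays faster than any exponential.

\emph{Transfer to a cube.} Lebesgue measures on $[0,1]$ and $[0,1)^2$ are isomorphic, so we may regard each input as a pair:
\[
x_1=(s_2,s_3'),\qquad x_2=(s_3,s_1'),\qquad x_3=(s_1,s_2').
\]
Partition $[0,1)$ into intervals $B_j$ of length $1/((j+1)(j+2))$. Let $N_i(x)$ be the index of the interval containing $s_i+s_i'$ modulo $1$, and put
\[
p(x)=\frac{\rho(N_1,N_2,N_3)}{|B_{N_1}|\,|B_{N_2}|\,|B_{N_3}|}.
\]
This is a positive probability density. It is bounded because $\rho$ decays exponentially. The index $N_1$ does not depend on $x_1$. For fixed $(x_2,x_3)$ and uniform $x_1$, the indices $N_2$ and $N_3$ are independent with probabilities $|B_j|$. Hence
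\[
\int h(N(x))\,p(x)\dd x_1=|B_{N_1}|^{-1}\sum_{j_2,j_3}(h\rho)(N_1,j_2,j_3)=0,
\]
and likewise for $x_2$ and $x_3$. So $h=h(N(\cdot))$ belongs to $V_{\{1,2,3\}}$.

\emph{Conclusion.} If $u\in V_{\{1,2,3\}}$ is bounded, then $\E[u\,b_{N_i}]=0$, since $b_{N_i}$ is integrable and omits $x_i$. Thus $\E[uh]=0$. The function $h$ is also orthogonal to $V_I$ for $|I|\le2$. If $K$ is bounded and exact, each $K_I$ is bounded, since its diagonal is dominated by that of $K$. So $h$ annihilates every $K(\cdot,y)$. Convergence in the RKHS implies uniform convergence, so $h$ annihilates the whole RKHS. As $h$ is a nonzero element of the dual of $L^r(\mu)$, this RKHS is not dense.
\end{proof}

\paragraph{Example 4: the role of the support}
Some condition on the support is also needed for our construction. Divide $[0,1]^2$ into nine equal squares indexed by $(i,j)$, and let $\mu$ be uniform on the six with $i\neq j$. Let $h=\pm1$ according as $j-i\equiv\pm1$ modulo $3$, so that $h\in V_{\{1,2\}}$. A box with its four corners in these squares uses a single row or a single column. Hence $T_{\{1,2\}}h=0$ for every knockoff, and $h$ is orthogonal to $\cH^\mu$.

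\section{Consistency in regularization problems}

We finally compare the indices of the model with those of $f$. Let $x^1,\dots,x^n$ be drawn independently from $\mu$, and let $F_j=f(x^j)+\xi_j$. The errors $\xi_j$ are i.i.d., centered, of finite variance and independent of the design.

\begin{propo}\label{p:cons}
Assume H\ref{H2} and H\ref{H3}, and let $\lambda/n\to0$ and $\lambda/\sqrt n\to\infty$. Suppose that either
\begin{itemize}
\item[(i)] $f\in\cH^\mu$, with its bounded ANOVA representation, or
\item[(ii)] $f\in L^2(\mu)$, H\ref{H4} holds, and every element of $L^2(\mu)$ has an ANOVA representation.
\end{itemize}
Then $\|m_I-f_I\|_{L^2(\mu_I)}\to0$ in probability for all $I$. If $\mathrm{var}(f(X))>0$, then $S_I(m)\to S_I(f)$ in probability.
\end{propo}

The existence required in (ii) holds under H\ref{H4}(a), by~\cite[Theorem~1 and Proposition~1]{CGP}.

\begin{proof}
The first part is a standard argument for kernel ridge regression. Write $K_x=K^\mu(x,\cdot)$ and $\tau=\lambda/n$. Let $\Lambda=\E[K_X\otimes K_X]$, acting on $\cH^\mu$, and let $\hat\Lambda$ be its empirical version. The minimizer of $\|u-f\|_{L^2}^2+\tau\|u\|^2_{\cH^\mu}$ is $u_\tau=(\Lambda+\tau)^{-1}\E[f(X)K_X]$, and it satisfies $\|u_\tau-f\|_{L^2}\le\|f\|_{L^2}$. We have
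\[
m-u_\tau=(\hat\Lambda+\tau)^{-1}\,\frac1n\sum_{j=1}^n\Big(\big(F_j-u_\tau(x^j)\big)K_{x^j}-\tau u_\tau\Big).
\]
The summands are independent and centered, so
\[
\E\|m-u_\tau\|_{\cH^\mu}^2\le\frac{\sup_xK^\mu(x,x)\,\big(\|f\|_{L^2}^2+\E\xi_1^2\big)}{n\tau^2}\longrightarrow0 .
\]

In case (i), $u_\tau=(\Lambda+\tau)^{-1}\Lambda f$ converges in $\cH^\mu$ to the projection $f'$ of $f$ onto $(\ker\Lambda)^\perp$, and $f'=f$ $\mu$-a.e. The decomposition of $m-f'$ of minimal norm is an ANOVA representation with bounded terms. By Proposition~\ref{p:main}(ii), its terms are the $m_I-f_I$. Hence $\|m_I-f_I\|_{L^2}\le C\|m-f'\|_{\cH^\mu}\to0$ in probability.

In case (ii), $\cH^\mu$ is dense in $L^2(\mu)$, so $u_\tau\to f$ in $L^2(\mu)$. The sum map $\bigoplus_IV_I\to L^2(\mu)$ is continuous, onto by assumption, and one-to-one by Proposition~\ref{p:main}(iii). Its inverse is therefore continuous, and $m_I\to f_I$ in probability.

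In both cases the indices converge, as continuous functions of the terms.
\end{proof}

\section{Concluding remarks}

Knockoffs extend the kernel of~\cite{DGRC} to dependent inputs and preserve its main feature: one linear solve provides all ANOVA terms of the predictor. For densities with product or convex positivity sets, the resulting RKHS is as large, in the scale of $L^r$ spaces, as a bounded exact kernel can guarantee.

The construction assumes that $\mu$ is known. In general it involves multivariate integrals and $2^d$ terms, although Examples~2 and~3 reduce this cost. The sum can also be truncated at any order, which preserves exactness and, by Proposition~\ref{p:main}(i), density among the functions of that order. We have not addressed rates of convergence or the best choice of knockoff. Supports such as that of Example~4 would call for differences along cycles longer than boxes.

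\end{document}
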